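# A critical population size for evolutionary search without descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the algorithm which applies a deterministic local method to $m$ current points and $k$ new random points and keeps the $m$ best. The space is compact and the objective is continuous. The method is continuous, nonsingular and preserves the set of global minimizers, but it may increase the objective. The sampling law charges every neighbourhood of that set and no level set. We prove that there is a number $\kappa\in\{0,1,\dots,\infty\}$, independent of $m$, such that the $i$-th best point converges in probability to the set of minimizers from every initial population if and only if $i\le m-\kappa$. Every value of $\kappa$ occurs.

*Keywords:* Global optimization; Evolutionary algorithm; Non-monotone local method; Foias operator; Mass transport

This paper determines what the evolutionary algorithm of Ombach [5, Section 5] does, on a compact space, when its local method $\varphi$ may increase the objective function $f$. The definition of a local method in [5] asks only that $\varphi$ preserve the set of minimizers. The proof of convergence [5, Theorem 4], however, also uses the descent property $f\circ\varphi\le f$, which Newton's method, momentum methods and fixed-step gradient methods need not have. Without descent the conclusion can fail. We ask whether a larger population repairs it.

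The answer is Theorem 1. The algorithm has room for a definite number $\kappa$ of individuals in a stationary regime away from the minimizers, and every further individual converges. Thus the best point converges from all initial populations exactly when $m>\kappa$, whereas convergence of the whole population does not depend on $m$. In Section 5 we give tests for $\kappa$ and apply them to smooth problems. In Section 6 we realize all finite values of $\kappa$, and show that drawing more samples can destroy convergence.

The Lyapunov approach of [5] was developed further in [6–8,10], and drift conditions for non-elitist and population algorithms appear in [3,9]. To our knowledge, all these results require that the objective or another potential does not increase, at least in mean. Theorem 1 requires no such inequality and also describes the cases of non-convergence. An increasing map of an interval leads to a random exchange process, whose recurrence was characterized by Kesten and Kellerer, see [11]. There the order of the individuals never changes, so population size plays no role.

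We borrow three ideas. Lemma 1(a) is the inclusion property of stack algorithms [4]. The use of an infinite past goes back to Loynes [2]. The mass transport argument in Section 3, showing that bi-infinite paths do not merge, follows [1, Proposition 3.15].

**1.** Let $A$ be a compact metric space, $f:A\to\mathbb R$ a continuous function with $\min f=0$, and $A^*=\{f=0\}$. Let $\varphi:A\to A$ satisfy $\varphi(A^*)\subset A^*$, and let $\nu$ be a Borel probability measure on $A$. Throughout we assume the following conditions from [5]:

**(a1)** every level set of $f$ is $\nu$-null;

**(a2)** $\varphi$ is continuous;

**(a3)** preimages of $\nu$-null sets under $\varphi$ are $\nu$-null;

**(a4)** every neighbourhood of $A^*$ has positive measure $\nu$.

Fix $k\ge1$ and let $Y_{b,i}$, $b\in\mathbb Z$, $1\le i\le k$, be independent samples with law $\nu$. We call the pair $(b,i)$ a *sampled individual*, born at time $b$ with starting point $Y_{b,i}$. At time $t\ge b$ it has *age* $n=t-b+1$ and *position* $\varphi^n(Y_{b,i})$. Let $B_t$ be the batch of individuals born at time $t$.

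There are also $m$ *initial individuals* with starting points $x_1,\dots,x_m$. At time $t\ge0$ they have age $t$ and positions $\varphi^t(x_i)$. The points $x_i$ may be random and are then independent of the samples. In the proofs we condition on them.

The *value* of an individual is $f$ of its position, and a smaller value is *better*. By (a1), (a3) and Fubini's theorem, almost surely every sampled individual always has a positive value and is never tied with another individual. Tied initial individuals keep their previous order.

For a finite set $S$ of individuals born before time $t$, let $\Phi_t(S)$ consist of the $|S|$ members of $S\cup B_t$ which are best at time $t$. The algorithm starts from the set $S_0$ of initial individuals and puts

$$S_t=\Phi_t(S_{t-1}),\qquad t=1,2,\dots\tag{1}$$

Let $X_t=(X_t^1,\dots,X_t^m)$ be the positions of the members of $S_t$, from best to worst. This is a Markov chain. Its transition operator on measures is the Foias operator of [5].

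An *eternal population of size $j$* is a sequence $(W_t)_{t\in\mathbb Z}$, where $W_t$ consists of $j$ sampled individuals born no later than $t$, such that $W_t=\Phi_t(W_{t-1})$ for all $t$. The definition refers to a single realization of the samples.

THEOREM 1. *There is $\kappa\in\{0,1,\dots,\infty\}$, depending only on $f,\varphi,\nu,k$, with the following properties.*

(i) *Almost surely there is exactly one eternal population $W^j$ of each finite size $j\le\kappa$, and none of size $j>\kappa$. These populations increase with $j$, and $W^j_t$ is determined by the samples drawn up to time $t$.*

(ii) *For every $m$ and every initial population there is a random integer $0\le J\le\min(m,\kappa)$ such that almost surely $W^J_t\subset S_t$ for all large $t$, and for every $\varepsilon>0$*

$$\lim_{t\to\infty}\operatorname{Prob}\big(\text{all members of } S_t\setminus W_t^J\text{ lie within }\varepsilon\text{ of }A^*\big)=1.\tag{2}$$

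(iii) *If almost surely the orbits of the initial points never meet $A^*$, then $J=\min(m,\kappa)$ with positive probability.*

The assumption in (iii) holds, for instance, if the initial points have densities with respect to $\nu$. By uniqueness, $W^j$ commutes with time shifts of the samples. Hence the ordered positions of its members form a stationary process in $(A\setminus A^*)^j$. We denote their law at a fixed time by $\pi_j$.

COROLLARY 1. *Let $1\le i\le m$. If $i\le m-\kappa$, then $\operatorname{dist}(X^i_t,A^*)\to0$ in probability for every initial population. If $i>m-\kappa$, this fails for every initial population as in* (iii).

COROLLARY 2. *If $A^*=\{a\}$, the law of $X_t$ converges weakly to*

$$\sum_{j=0}^{\min(m,\kappa)}\operatorname{Prob}(J=j)\;\delta_a^{\otimes(m-j)}\otimes\pi_j .$$

*Thus every trajectory of the Foias operator converges, and its fixed points form a simplex of dimension $\min(m,\kappa)$.*

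These results are proved in Sections 2–4.

**2.** We begin with four lemmas. Let $\mathcal F_t$ be the completed σ-algebra generated by the samples drawn up to time $t$.

LEMMA 1. (a) *If $S\subset S'$, then $\Phi_t(S)\subset\Phi_t(S')$.*

(b) *If at time $t$ every member of $D\subset S$ is better than every member of $B_t$, then $\Phi_t(S)=D\cup\Phi_t(S\setminus D)$.*

*Proof.* (a) A member of $\Phi_t(S)$ is beaten by fewer than $|S|$ members of $S\cup B_t$, hence by fewer than $|S'|$ members of $S'\cup B_t$.

(b) A member of $D$ is beaten by fewer than $|S|$ candidates, so it is kept. The other places go to the best of the remaining candidates. □

LEMMA 2. *Let $S,S'$ be sets of $j$ individuals, born no later than $t$, whose orbits never meet $A^*$. Given $\mathcal F_t$, there is a positive conditional probability that $S$ and $S'$ have the same image under $\Phi_{t+j}\circ\dots\circ\Phi_{t+1}$.*

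*Proof.* Take $\varepsilon>0$ below all values of the members of $S\cup S'$ at times $t+1,\dots,t+j$. The set $\{y:f(\varphi^n y)<\varepsilon\text{ for }1\le n\le j\}$ is a neighbourhood of $A^*$. With positive probability it contains all samples of the next $j$ batches. In that case the newcomers beat the members of $S\cup S'$ throughout these steps. By induction, after $l\le j$ steps both populations contain the same $\min(j,kl)$ newcomers. □

Given $m$ and $\varepsilon>0$, compactness and $\varphi(A^*)\subset A^*$ allow us to choose $0<\varepsilon_0\le\dots\le\varepsilon_m=\varepsilon$ such that

$$f(x)<\varepsilon_{l-1}\ \Longrightarrow\ f(\varphi x)<\varepsilon_l,\qquad l=1,\dots,m.\tag{3}$$

Put

$$p=\min\big(\tfrac12,\ \nu\{f<\varepsilon_0\}^m\big),\qquad \theta=(1-p)^{1/m}<1,$$

$$V_n(y)=\#\{1\le l\le n: f(\varphi^l y)\ge\varepsilon\}.$$

LEMMA 3. *In any run of* (1)*, the conditional probability that an individual belongs to the population at age $n$, given its starting point $y$, is at most $2\theta^{V_n(y)}$.*

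*Proof.* Suppose that $f(Y_{t+l,1})<\varepsilon_0$ for $l=1,\dots,m$. This event has probability at least $p$. By (3) and induction, $S_{t+l}$ then has at least $l$ members of value below $\varepsilon_l$. So all members of $S_{t+m}$ have value below $\varepsilon$.

Among the ages counted by $V_n(y)$ take the $(m+1)$-st, the $(2m+1)$-st, and so on. There are at least $V_n(y)/m-1$ of them. The blocks of $m$ batches ending at these ages are disjoint and do not contain the individual's own batch. If the above event occurs in one of these blocks, the individual is absent from the end of that block on. It therefore survives with probability at most $(1-p)^{V_n(y)/m-1}\le2\theta^{V_n(y)}$. □

The next lemma says that old members are close to $A^*$.

LEMMA 4. *For every $\varepsilon>0$,*

$$\lim_{N\to\infty}\limsup_{t\to\infty}\operatorname{Prob}(S_t\text{ has a member of age}>N\text{ and value}\ge\varepsilon)=0 .$$

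*Proof.* Let $g_n(y)=2\theta^{V_n(y)}$ if $f(\varphi^ny)\ge\varepsilon$, and $g_n(y)=0$ otherwise. The exponents of the nonzero terms are distinct, so $\sum_n g_n\le2/(1-\theta)$ everywhere. By Lemma 3 the probability in question is at most

$$k\int\sum_{n>N}g_n\,d\nu+\sum_{i=1}^m g_t(x_i).$$

The second term tends to zero as $t\to\infty$. The first tends to zero as $N\to\infty$, by dominated convergence. □

**3.** *Proof of Theorem* 1(i). We prove the following alternative by induction on $j$. Either there is almost surely no eternal population of size $j$, or there is almost surely exactly one and its state at time $t$ is $\mathcal F_t$-measurable. For $j=0$ we have the empty population.

Every eternal population $W'$ of size $j+1$ contains one of size $j$. Indeed, for each $n$ choose $j$ members of $W'_{-n}$ and let this set evolve. By Lemma 1(a) it stays inside $W'$. Each $W'_t$ has finitely many subsets, so a diagonal subsequence stabilizes at every $t$, and its limit is eternal.

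Thus non-existence passes from $j$ to $j+1$. It remains to treat the case where $W=W^j$ exists. Then every eternal population of size $j+1$ has the form $W_t\cup\{Z_t\}$.

Let $r_t$ be the best, at time $t$, of the $k$ rejected individuals $(W_{t-1}\cup B_t)\setminus W_t$. The $r_t$ are distinct, since an individual is rejected at most once. If $z\notin W_{t-1}$ was born before $t$, Lemma 1(a) gives

$$\Phi_t(W_{t-1}\cup\{z\})=W_t\cup\{\text{the better of }z\text{ and }r_t\text{ at time }t\}.\tag{4}$$

Define

$$\sigma(s)=\inf\{t>s: r_t\text{ is better than }r_s\text{ at time }t\}\in\mathbb Z\cup\{\infty\}.$$

Let $G$ be the set of $s\in\mathbb Z$ for which there is an infinite sequence $s=s_0>s_1>\cdots$ with $\sigma(s_{n+1})=s_n$. Put $G_t=\{s\in G:s\le t<\sigma(s)\}$.

Each $Z_t$ has a finite birth time, so the times at which $Z$ changes are unbounded below. By (4), $Z_s=r_s$ at such a time $s$, and the next change occurs at $\sigma(s)$. Conversely, every sequence $(s_n)$ as above defines an eternal population through (4). Hence the states at time $t$ of the eternal populations of size $j+1$ are exactly

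$$W_t\cup\{r_s\},\qquad s\in G_t.\tag{5}$$

We show that $|G_t|\le1$. If a measurable random set $H\subset\mathbb Z$ commutes with time shifts of the samples, stationarity gives

$$\mathbb E\,\#\{s\in H:\sigma(s)=0\}=\sum_{s}\operatorname{Prob}(0\in H,\ \sigma(0)=-s)\le\operatorname{Prob}(0\in H).\tag{6}$$

Taking $H=\mathbb Z$, we see that almost surely every integer has finitely many preimages under $\sigma$. By König's lemma, $s\in G$ if and only if $s$ has preimages of all orders. Thus $\{s\in G\}\in\mathcal F_s$, and $G_t$ is $\mathcal F_t$-measurable.

Now take $H=G$. Every element of $G$ has at least one preimage in $G$, so by (6) it almost surely has exactly one.

It follows that two different states (5) almost surely never become equal. For if they first agreed at time $t'$, both would switch to $r_{t'}$ at that time, and $t'$ would have two preimages in $G$. But Lemma 2, applied to the countably many pairs of sets of individuals, says that they become equal with positive conditional probability given $\mathcal F_t$. Therefore $|G_t|\le1$ almost surely.

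Finally, if $G\neq\emptyset$, then following a chain backwards and forwards shows that $G_t\ne\emptyset$ for all $t$. The event $G\ne\emptyset$ is shift invariant, so it has probability zero or one. This completes the induction. We define $\kappa$ as the supremum of the sizes for which an eternal population almost surely exists. □

**4.** *Proof of Theorem* 1(ii) *and* (iii). Let $S_t[N]$ be the set of sampled members of $S_t$ of age at most $N$. We first claim that

$$\lim_{N\to\infty}\liminf_{t\to\infty}\operatorname{Prob}\big(S_{t+1}[N+1]=\Phi_{t+1}(S_t[N])\big)=1.\tag{7}$$

Given $\eta>0$, choose $\delta>0$ such that, with probability at least $1-\eta$, all members of a batch have value at least $\delta$ at birth. Choose $\varepsilon>0$ such that $f<\varepsilon$ implies $f\circ\varphi<\delta$. By Lemma 4, for large $N$ and then large $t$, all members of $D=S_t\setminus S_t[N]$ have value below $\varepsilon$ with probability at least $1-\eta$. When this holds and $B_{t+1}$ is as above, Lemma 1(b) gives the equality in (7). This proves the claim.

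We now observe the process from time $t$. Let $\omega^{(t)}=(Y_{t+b,i})_{b,i}$, and let

$$\xi^{(t)}_s=\{(b,i):(t+b,i)\in S_{t+s}\},\qquad s\in\mathbb Z,$$

with $\xi_s^{(t)}=\emptyset$ when $t+s<0$. We code $\xi^{(t)}$ by its countably many membership indicators. The pairs $(\omega^{(t)},\xi^{(t)})$ then take values in a compact metrizable product space. So every sequence of times tending to infinity has a subsequence along which they converge in law to some $(\omega,\xi)$.

All $\omega^{(t)}$ have the same law. Consequently, probabilities converge along this subsequence for every event depending measurably on $\omega$ and on finitely many coordinates of $\xi$. Indeed, such an event is a finite disjoint union of products of a Borel set and a cylinder, and the indicator of the Borel set can be approximated by continuous functions in $L^1$ of the common law.

In the limit, $\xi_s$ consists of at most $m$ individuals born no later than $s$. Hence $\xi_s[N]=\xi_s$ for large $N$. Passing to the limit in (7), at times $t+s$, gives $\xi_{s+1}=\Phi_{s+1}(\xi_s)$ almost surely. Thus $\xi$ is an eternal population for the samples $\omega$. By part (i), it equals $W^j(\omega)$ for some random $j\le\min(m,\kappa)$.

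Fix $N$, and let $E_t$ be the event that

$$S_t[N]\subset W^j_t\subset S_t\quad\text{for some }j\le\min(m,\kappa).$$

For $M\ge N$ it contains the event that $S_t[M]=W^j_t$ for some such $j$. Along our subsequence, the probability of the latter event has a limit which is at least $\operatorname{Prob}(\xi_0[M]=\xi_0)$. This bound tends to 1 as $M\to\infty$. As the original sequence of times was arbitrary, $\operatorname{Prob}(E_t)\to1$.

Let $J_t$ be the largest $j\le\min(m,\kappa)$ with $W_t^j\subset S_t$. By Lemma 1(a) it is nondecreasing, so it eventually equals some $J$. On $E_t$, for $t>N$, all members of $S_t\setminus W^J_t$ have age greater than $N$. Since $N$ is arbitrary, Lemma 4 shows that their values tend to zero in probability. By compactness of $A$ this is (2).

For (iii), put $j=\min(m,\kappa)$ and apply Lemma 2 to $W_0^j$ and to any $j$ initial individuals. By Lemma 1(a), with positive probability $W^j_j\subset S_j$, and then $J=j$. □

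*Proof of Corollary* 1. The set $S_t\setminus W_t^J$ has at least $m-\kappa$ members, which gives the first assertion. Now let $i>m-\kappa$ and $j=\min(m,\kappa)$, so that $i>m-j$. When $W^j_t\subset S_t$, the value $f(X^i_t)$ is at least the smallest value in $W_t^j$. The latter is positive and its law does not depend on $t$. Since $\operatorname{Prob}(W^j_t\subset S_t)\to\operatorname{Prob}(J=j)>0$, the second assertion follows. □

*Proof of Corollary* 2. With probability tending to one, $X_t$ consists of $m-J$ points arbitrarily close to $a$, followed by the positions of $W^J_t$. The shift of the independent samples is mixing, so the positions of $W_t^j$ are asymptotically independent of the event $J=j$. This gives the limit. The measures $\delta_a^{\otimes(m-j)}\otimes\pi_j$ are invariant and mutually singular, and every invariant measure equals its own limit. □

**5.** We turn to estimates of $\kappa$. They rest on the mean lifetime of an individual.

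LEMMA 5. (a) *Suppose that in every run with population size $m$, an individual with starting point $y$ is present at age $n$ with conditional probability at most $\ell_n(y)$, where $\sum_n\int\ell_n\,d\nu<\infty$. Then $\kappa\ge m$.*

(b) *If $m\le\kappa$ and $\tau=\#\{t:(1,1)\in W^m_t\}$, then $\mathbb E\tau\le m$.*

*Proof.* (a) Choose initial points with $\ell_n(x_i)\to0$. For a suitable $N$ and all large $t$, we have $S_t=S_t[N]$ with probability at least $1/2$. The smallest value among the $kN$ most recent sampled individuals is positive, with a law independent of $t$. So $f(X^1_t)$ does not tend to zero in probability, and Corollary 1 gives $m\le\kappa$.

(b) By stationarity, $\mathbb E\tau=\sum_{t\ge1}\operatorname{Prob}((1-t,1)\in W_0^m)\le m$. □

Define

$$u(x)=\nu\{y:f(\varphi y)<f(x)\},\qquad L(y)=\sum_{n\ge1}\prod_{l=2}^n\big(1-u(\varphi^ly)\big)^k .$$

Then $L(y)$ is the mean lifetime of an individual with starting point $y$, once it has entered a population of size one.

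THEOREM 2. (i) *If $\int_{\{f\circ\varphi<\delta\}}L\,d\nu=\infty$ for every $\delta>0$, then $\kappa=0$.*

(ii) *If $\int_AL\,d\nu<\infty$, then $\kappa\ge1$.*

(iii) *If, for some $\varepsilon>0$, we have $\sum_n\int\theta^{V_n}d\nu<\infty$ for all $\theta\in(0,1)$, then $\kappa=\infty$.*

*Proof.* Suppose $\kappa\ge1$. Choose $\delta>0$ such that, with probability at least $1/2$, the member of $W^1_0$ and the individuals $(1,2),\dots,(1,k)$ all have value above $\delta$ at time 1. By independence,

$$\mathbb E\tau\ge\tfrac12\int_{\{f\circ\varphi<\delta\}}L\,d\nu,$$

so Lemma 5(b) proves (i). For (ii), apply Lemma 5(a) to the terms of the series $L$. For (iii), apply it, for each $m$, to the bound in Lemma 3. □

If $L$ is integrable on each set $\{f\circ\varphi\ge\delta\}$, then (i) and (ii) give an exact criterion: $\kappa=0$ if and only if $\int L\,d\nu=\infty$.

For a descent method, $L(y)\ge1/(k\,u(\varphi y))$, and $u\circ\varphi$ is uniformly distributed on $[0,1]$ under $\nu$. Thus $\kappa=0$, which recovers the compact case of [5, Theorem 4] for descent methods and all $m$.

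Below, $c$ and $C$ denote positive constants which may change from line to line.

THEOREM 3. *Let $A\subset\mathbb R^d$, $0\in\operatorname{int}A$, and $c|x|^2\le f(x)\le C|x|^2$ on $A$. Suppose that $\nu$ has a density bounded above and away from zero on $A$, and that $\varphi$ extends to a $C^1$ local diffeomorphism near $A$.*

(i) *If $\|\varphi x\|\le\|x\|+O(\|x\|^{d+1})$ as $x\to0$, in some norm, then $\kappa=0$. The exponent $d+1$ cannot be lowered.*

(ii) *If $|\det D\varphi(0)|>1$, then $\kappa=\infty$.*

Part (i) includes every such method for which $D\varphi(0)$ has spectral radius less than one.

*Proof.* By compactness there is $K\ge1$ such that $\operatorname{vol}(A\cap\varphi^{-1}E)\le K\operatorname{vol}(E)$ for all Borel sets $E$. In particular, $u(x)\le C\|x\|^d$.

(i) If $\|y\|=r$ is small, the orbit of $y$ stays in the ball of radius $2r$ for $cr^{-d}$ steps. Hence $L(y)\ge c\|y\|^{-d}$ near zero, and Theorem 2(i) applies.

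For sharpness, take the unit ball, $f=|x|^2$ and

$$\varphi(x)=\big(1+\tfrac12|x|^\alpha(1-|x|)\big)x,\qquad0<\alpha<d.$$

The orbit of $y\neq0$ enters $\{f\ge1/4\}$ within $C|y|^{-\alpha}$ steps and stays there. So $\sum_n\theta^{V_n(y)}\le C|y|^{-\alpha}$ for $\varepsilon=1/4$. This is integrable, and $\kappa=\infty$ by Theorem 2(iii).

(ii) Choose $\varepsilon$ such that $\varphi$ is injective on $U=\{f<\varepsilon\}$ and $|\det D\varphi|\ge\lambda>1$ there. Then $\operatorname{vol}(U\cap\varphi^{-1}E)\le\lambda^{-1}\operatorname{vol}(E)$. Prescribe $i$ of the ages $1,\dots,n$. The starting points whose orbits lie in $U$ at the other $n-i$ ages form a set of measure at most $CK^i\lambda^{-(n-i)}$. Therefore

$$\int\theta^{V_n}d\nu\le\theta^{\beta n}+C\lambda^{-n}\sum_{i\le\beta n}\binom ni(K\lambda)^i .$$

For small $\beta>0$ the right side decays exponentially, and Theorem 2(iii) applies. □

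Convergence may hold even when no continuous function satisfies the mean descent condition (C) of [5]. Take $A=[0,1]$, $f(x)=x$, uniform $\nu$, $m=k=1$ and the increasing homeomorphism $\varphi(x)=x+2x^2(1-x)^2$. As above, $L(y)\ge c/y$ near zero, so $\kappa=0$. Start from $X_0=1$. Since $\varphi^{-n}(1/2)\sim1/(2n)$, the computation in [11, Proposition A] gives

$$\operatorname{Prob}(X_t\ge\tfrac12)=\prod_{n=1}^t\big(1-\varphi^{-n}(\tfrac12)\big)=t^{-1/2+o(1)}.$$

If a continuous function decreased strictly in mean from every $x\ne0$, its mean decrease would be bounded away from zero on $[1/2,1]$. Telescoping would then make these probabilities summable, which they are not.

**6.** Finally, we show that the intermediate values of $\kappa$ occur for simple maps and convex objectives.

THEOREM 4. *Let $A=[0,1]^2$ and let $\nu$ be Lebesgue measure.*

(i) *Let $q\ge0$ be an integer, $f(x,y)=\max(x,y)$ and*

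$$\varphi(x,y)=\big(x,\ y+(1-y)(y-x^{2q+1})_+\big).$$

*Then $\kappa=q$ for every $k$.*

(ii) *If $f(x,y)=\max(x,y^2)$ and $\varphi(x,y)=(y,x)$, then $\kappa=1$ for every $k$.*

(iii) *Let $f(x,y)=\max(x,y^2)$ and $\varphi(x,y)=(g(y),g(x))$, where $g(x)=x(1+2x^{3/2})^{-2/3}$. All orbits of $\varphi$ converge uniformly to the minimizer. We have $\kappa=0$ for $k=1$, but $\kappa\ge1$ for $k\ge5$.*

*Proof.* Each map is continuous, injective and piecewise $C^1$, has a nonzero Jacobian almost everywhere, and fixes the origin. So the standing assumptions hold.

(i) Put $h=y-x^{2q+1}$. Points with $h\le0$ are fixed and have value $x$. If $h>0$, then $\varphi$ multiplies $h$ by $2-y$, which is at least $3/2$ while $y\le1/2$. Also $f\le f\circ\varphi\le2f$.

First let $m=q\ge1$. In (3) we may take $\varepsilon_l=2^{l-m}\varepsilon$, so that $1-\theta\ge c\varepsilon^{2m}$ for $\varepsilon\le1$. For a starting point with $h\le0$, use Lemma 3 with $\varepsilon=x$. The sum of its bounds over $n$ is at most $Cx^{-2q}$, which is integrable over $\{y\le x^{2q+1}\}$. For $h>0$, use $\varepsilon=1/2$. The sum is then at most $C(1+\log(1/h))$, which is also integrable. Lemma 5(a) gives $\kappa\ge q$.

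Next let $m=q+1$ and suppose $m\le\kappa$. Choose $0<\delta<1/2$ such that, with probability at least $1/2$, all members of $W^m_0$ have value above $\delta$. Their values then remain above $\delta$. Condition on $Y_{1,1}=(r,y)$, where $r<\delta$ and $y\le r^{2q+1}$. On the above event, $(1,1)$ can be rejected only when $m$ other individuals born after time 0 simultaneously have value below $r$.

The probability that the first $T$ batches contain another sample with $h\le0$ and $x<r$ is at most $kTr^{2m}$. A sample with $h>0$ has value below $r$ at age $n$ only if it starts with $x<r$ and $h<(2/3)^nr$. This has probability at most $(2/3)^nr^2$. At any fixed time these probabilities sum to at most $2kr^2$. By independence, $m$ of these events occur together with probability at most $(2kr^2)^m$. Hence

$$\operatorname{Prob}(\tau\ge T\mid Y_{1,1})\ge\tfrac12-CTr^{2m}.$$

So $\mathbb E(\tau\mid Y_{1,1})\ge cr^{-2m}$ for all $r$ below some $r_0>0$, and

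$$\mathbb E\tau\ge c\int_0^{r_0}r^{2q+1}r^{-2q-2}\,dr=\infty.$$

This contradicts Lemma 5(b).

(ii) Here $u=f^{3/2}$. Call $s=\max(x,y)$ the *size* of a point. It is constant along orbits and has density $2s$ under $\nu$. The value of an individual lies between $s^2$ and $s$, and equals $s$ at least at every second step. Thus $L\le2s^{-3/2}$, and $\kappa\ge1$ by Theorem 2(ii).

Suppose $\kappa\ge2$. Choose $\delta>0$ such that, with probability at least $1/2$, both members of $W_0^2$ have value above $\delta$ at all later times. Condition on $Y_{1,1}$, assuming that $z=(1,1)$ has size $r<\delta$. On the above event, $z$ can be rejected at a time $t\le T$ in only two ways.

The first is that two other members of $B_t$ have value below $r$. Over all $t\le T$ this has probability at most $k^2Tr^3$.

The second is that $W^2_{t-1}=\{z,z'\}$, where $z'$ was born after time 0 and has a coordinate below $r$, and that a member of $B_t$ has value below $r$. The probability that some sample other than $z$ in the first $T$ batches has size at most $r$ is at most $kTr^2$.

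Consider instead $z'$ of size $s>r$. At every second step it has value $s$, and then it is beaten both by $z$ and by any newcomer of value below $s$. So the mean number of times at which $W^2_t=\{z,z'\}$, given both starting points, is at most $Cs^{-3/2}$. Summing over the $z'$ in the first $T$ batches which have one coordinate below $r$ and size above $r$, we obtain a mean number of such times at most

$$kT\int_r^1 2r\cdot Cs^{-3/2}\,ds\le CTr^{1/2}.$$

After each such time, the next batch contains a value below $r$ with conditional probability at most $kr^{3/2}$.

Altogether, $\operatorname{Prob}(\tau\ge T\mid Y_{1,1})\ge\frac12-CTr^2$. Thus $\mathbb E(\tau\mid Y_{1,1})\ge cr^{-2}$ for small $r$. Integration against $2r\,dr$ contradicts Lemma 5(b).

(iii) Since $g(x)^{-3/2}=x^{-3/2}+2$, the $l$-th iterate of a point of size $s>0$ has size

$$s_l=(s^{-3/2}+2l)^{-2/3},$$

which tends to zero uniformly. Its value is at most $s_l$, with equality at least at every second step. Moreover $u\ge f^{3/2}$ because $g(x)\le x$, and $u\le2f^{3/2}$ near the origin because $g'(0)=1$.

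Let $k=1$. For small $s$ we have $u\le1/l$ at the $l$-th iterate. Hence $L\ge\sum_n1/n=\infty$ near the origin, and $\kappa=0$ by Theorem 2(i).

Let $k\ge5$. Using $u\ge(s^{-3/2}+2l)^{-1}$ at every second step, we bound the $n$-th term of $L$ by $C(1+2ns^{3/2})^{-k/4}$. Hence $L\le Cs^{-3/2}$. This is integrable, and Theorem 2(ii) gives $\kappa\ge1$. □
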